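# Counting Unilateral Deviations with Perfect Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a finite game with perfect information, let players repeatedly update their conjectures by observation, and let them change a move only if they expect to gain in the subgame that starts there. Dubey and Haimanko showed, under a slightly stronger constraint, that this process becomes stationary. We determine how many changes of move can occur first. If the game has $n$ terminal nodes and players observe nothing beyond its plays, the worst case is $n^{(1/2+o(1))\log_2 n}$, and we find it up to a polynomial factor. The upper bound holds for all payoffs, chance probabilities and timings. The lower bound holds in two-person zero-sum games with fair coin tosses, and uses better rather than best responses. With the same observation, the worst case is $\Theta(n^{\kappa+2})$ if plays contain at most a fixed number $\kappa$ of chance moves, and it is $O(n^2)$ if every change is to a strategy optimal in its subgame. If moves off the play can be observed, the worst case is $2^{\Theta(n)}$.

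*Key Words:* perfect information, chance moves, self-confirming equilibrium, unilateral deviations, speed of convergence.

*JEL Classification:* C72, D83.

## 1 Introduction

Suppose a finite game of perfect information is played over and over. Each player holds a pure strategy and conjectures about the strategies of the rest. After every play he corrects his conjectures by what he has seen, and may then deviate. Dubey and Haimanko (2000, 2004), henceforth DH, impose a rationality constraint: no player alters his strategy in a subgame starting at one of his positions unless he expects to gain there. Their Theorem 1 says that the process then becomes stationary.¹ If players keep observing plays and best responding, its limit is a self-confirming equilibrium with a Nash outcome. The theorem does not say how much turmoil precedes the limit.

We settle this question, under a weaker constraint that concerns only the positions where a move is actually changed. Let $n$ be the number of terminal nodes and put

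$$F(x)=\sum_{d\ge0}\frac{x^d}{d!\,2^{d(d-1)/2}}.$$

In Theorem 1 we show that there are always fewer than $2^n$ changes of move, and fewer than $F(17n)$ if players observe nothing beyond plays. These bounds hold in every realization, whatever the payoffs, the chance probabilities and the timing. In Theorem 2 we exhibit two-person zero-sum games in which players observe exactly plays, obey the original constraint of DH, and change the outcome at least $F(n/16)-1$ times through better responses. So when only plays are observed, the worst case is

$$2^{\frac12\left(\log_2\frac{n}{\log_2 n}\right)^2+O(\log n)},$$

which is neither polynomial nor exponential.

Both hypotheses behind this bound are needed. With observation of entire strategies the outcome can change exponentially often (Example 1). It can also do so without the rationality constraint, even for generic payoffs and best responses, where Theorem 2 of DH guarantees eventual convergence (Example 2).

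Under the two hypotheses we also identify cases of polynomial behavior. If plays contain at most a fixed number $\kappa$ of chance moves, the worst case has order exactly $n^{\kappa+2}$ (Theorem 3). If every change is to a strategy that is optimal in its subgame, there are at most $3n^2$ changes, however much chance there is (Theorem 4). Corollary 1 turns these counts into bounds on expected time when players observe every play and do not delay.

The closest earlier bounds concern games without chance moves. Kukushkin (2002) proved that improvement paths are finite when the deviator alters moves only along the new play. Le Roux and Pauly (2020) bounded their length by $(n-1)^2$, showed that quadratic order is attained, and related these paths to the updating of conjectures. Their argument ranks the possible payoffs, of which there can be exponentially many once chance is present. We adapt their potential in Theorem 3, but Theorem 1 rests on a different argument (Lemma 2). Our weak constraint is the "subgame improvement" property of Brihaye et al. (2017), who proved termination under it with full information and no chance. The splitting of deviations in Lemma 1 follows their Lemma 8. Descending a tree through largest subtrees is a standard device (Sleator and Tarjan, 1983), and growth like that of $F$ is familiar from Mahler's partition problem (de Bruijn, 1948).

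¹ Numbered references are to the 2000 discussion paper. The abstract of the 2004 journal version announces the same qualitative results; we have not had access to its full text.

## 2 Games and Equilibria

The game is played on a finite tree with root $\alpha^*$ and $n\ge2$ terminal nodes, which carry the payoffs. Every other node is a *position* of a player $i\in N$ or of chance. We identify the moves at a position with its immediate followers, called its *children*. We assume that there are at least two, since forced moves can be deleted. Chance gives each of its moves a fixed positive probability. Let $P^i$ be the set of positions of $i$, and put $P=\bigcup_{i\in N}P^i$.

Write $\Gamma(\alpha)$ for the subgame rooted at $\alpha$, and let $t(\alpha)+1$ be the number of its terminal nodes. If a position $\alpha$ has $\Delta(\alpha)+1$ children, then

$$t(\alpha)=t'(\alpha)+\Delta(\alpha),\qquad\text{where}\quad t'(\alpha)=\sum_{y\text{ child of }\alpha}t(y).$$

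By induction, $\Gamma(\alpha)$ has at most $t'(\alpha)+1\le t(\alpha)$ positions.

A *profile* $s$ selects a child $s(\alpha)$ at each $\alpha\in P$. It gives player $i$ the expected payoff $u^i(s,\alpha)$ in $\Gamma(\alpha)$. A *play* is a path from $\alpha^*$ to a terminal node, and the *outcome* of $s$ is the set of plays that have positive probability under $s$. Note that a best response is optimal in every subgame whose root lies on the resulting outcome.

A *state* is a list of profiles $(s_i)_{i\in N}$. On $P^i$, the profile $s_i$ is the true strategy of $i$, and elsewhere it gives his conjectures. The true strategies make up the *true profile*. Following Fudenberg and Kreps (1995), a state is a *self-confirming equilibrium* (SCE) if

(i) each player's strategy is a best response to his conjectures, and

(ii) all conjectures are correct at the positions on the outcome of the true profile.

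By Lemma 1 of DH, the true outcome of an SCE is also the outcome of a Nash equilibrium (NE).

## 3 The Learning Process

A *learning sequence* is a sequence of states $(s_i(l))_{i\in N}$, $l=1,2,\dots$, generated as follows. At iteration $l$, chance draws its moves independently of the past. Together with the true profile they determine a play. Each player $i$ sees the true moves on some set $A_i(l)\subset P\setminus P^i$ and writes them into $s_i(l)$, obtaining $\hat s_i(l)$. He may then change his own moves, and the result is $s_i(l+1)$. This is the objective updating of DH.

Player $i$ *observes at most plays* if $A_i(l)$ always lies on the current play. He *observes exactly plays* if $A_i(l)$ always consists of all the other players' positions on it. He *observes plays* if $A_i(l)$ includes these positions for all $l$ in some deterministic infinite set. He *observes strategies* if, in addition, $A_i(l)=P\setminus P^i$ infinitely often.

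For $\alpha\in P^i$, consider the inequality

$$u^i(s_i(l+1),\alpha)>u^i(\hat s_i(l),\alpha).\tag{1}$$

DH call $i$ *admissible* if (1) holds whenever he changes a move anywhere in $\Gamma(\alpha)$. We call him *weakly admissible* if (1) holds whenever he changes his move at $\alpha$ itself.

A natural rule, considered in Remark 5 of DH, is to take a *minimal best response*: a best response to the updated conjectures that changes the fewest moves. Suppose it changes a move in $\Gamma(\alpha)$, where $\alpha\in P^i$. Then $\alpha$ lies on the outcome of $s_i(l+1)$, since otherwise that change could be undone. So the new strategy is optimal in $\Gamma(\alpha)$. The old one is not, since otherwise all changes in $\Gamma(\alpha)$ could be undone. In particular, the rule is admissible.

Let $M(\alpha)$ be the number of iterations at which the true move at $\alpha$ changes, and put

$$M=\sum_{\alpha\in P}M(\alpha),\qquad K(\alpha)=\sum_{\beta\in P\cap\Gamma(\alpha)}\big(M(\beta)+1\big).$$

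Thus $M\le K(\alpha^*)$, and $M$ also bounds the number of changes of outcome. In proving upper bounds we fix a realization and count over an arbitrary finite horizon. The bounds will depend on neither.

Our first lemma breaks the history of one player into *steps*, each of which alters his profile at a single position. A *switch* is a step at one of his own positions $\alpha$ that strictly raises his payoff in $\Gamma(\alpha)$, computed from his current profile. A switch lowers his payoff in no subgame. A *correction* is a step at another player's position.

**Lemma 1** *Let $i$ be weakly admissible. His profiles $s_i(1),s_i(2),\dots$ can be generated by a succession of switches and corrections with the following properties.*

*(a) There are $M(\alpha)$ switches at each $\alpha\in P^i$, and at most $K(\beta)$ steps within each subgame $\Gamma(\beta)$.*

*(b) If $i$ observes at most plays, then at the time of a correction at $\beta$, every position of $i$ that precedes $\beta$ selects the move toward $\beta$.*

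**Proof.** Pass from $s_i(l)$ to $\hat s_i(l)$ by one correction at a time. Meanwhile $i$'s own moves are those he used in the play of iteration $l$, which gives (b). Between two corrections at the same position the true move there must have changed. So a position $\beta$ receives at most $M(\beta)+1$ corrections.

Now convert $\sigma=\hat s_i(l)$ into $\sigma'=s_i(l+1)$ recursively, starting from the root. At $\alpha\in P^i$, first convert the subgame of $\sigma'(\alpha)$, then set the move at $\alpha$ to $\sigma'(\alpha)$, and then convert the subgames of the other children. At other positions, convert the children's subgames in any order. When the move at $\alpha$ is altered, the subgame of the new child already carries $\sigma'$, while that of the old child still carries $\sigma$. So the payoff in $\Gamma(\alpha)$ goes from $u^i(\sigma,\alpha)$ to $u^i(\sigma',\alpha)$, and by (1) the step is a switch. This proves (a). ∎

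The next lemma is the heart of the analysis. Fix $\alpha\in P^i$ and any path $\alpha=x_0,x_1,\dots,x_m$ to a terminal node, and call this path the *spine*. A *side node* is a child of a spine node that is not itself on the spine. The lemma bounds the changes at $\alpha$ without reference to the changes further down the spine.

**Lemma 2** *Let $i$ be weakly admissible and observe at most plays. Let $h$ be the number of his positions on the spine, and let $J$ be the sum of $K(y)$ over all side nodes $y$. Then*

$$M(\alpha)\le 8\Delta(\alpha)(J+h).$$

**Proof.** Follow the steps of Lemma 1 within $\Gamma(\alpha)$. Those in the subgames of side nodes will be called *side steps*. There are at most $J$ of them.

We first put payoffs on a common scale. Let $y$ be a spine node, or a child of a player's position on the spine. Let $W(y)$ be $i$'s payoff in $\Gamma(\alpha)$ when his current profile is modified so that all players' moves on the path from $\alpha$ to $y$ lead to $y$. Then $W(y)=r+qw$, where $w$ is his current payoff in $\Gamma(y)$, $q>0$ is the product of the chance probabilities on that path, and $r$ is the contribution of the side nodes of the chance positions on it. Hence a switch at $x_j$ strictly raises $W(x_j)$. If $y$ is a side node or $y=x_m$, only side steps affect $W(y)$.

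Call a player's position on the spine an *exit* if $i$'s current profile selects a side node there. At an exit, $W$ equals its value at the selected side node. At any other $x_j$ with $j<m$, we have $W(x_j)=W(x_{j+1})$.

A *barrier* is an exit that belongs to another player, or the node $x_m$. Cutting the spine just after each barrier divides it into *blocks*, each ending in its barrier. A barrier $b$ is *covered* if its block contains an exit of $i$. Define its *gain* by

$$g(b)=W(\text{first node of the block})-W(b).$$

If $b$ is uncovered, $g(b)=0$. If it is covered, $g(b)=W(a)-W(b)$, where $a$ is the first exit of $i$ in the block. The three kinds of step have the following effects.

1. By Lemma 1(b), a correction on the spine occurs before the first exit of $i$. It may create, alter or remove an uncovered barrier. It changes neither the set of covered barriers nor their gains.

2. A switch at $x_j$ leaves the barriers in place and affects only the block of $x_j$, with barrier $b$. It does not lower $g(b)$, and it raises $g(b)$ strictly if no exit of $i$ precedes $x_j$ in the block. If it makes $b$ covered, we call it a *birth*; then $g(b)>0$ just afterwards. If it makes $b$ uncovered, we call it a *death*; then $g(b)<0$ just before.

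3. A side step in the subgame of a child of $x_j$ can change only the gain of the block containing $x_j$. Indeed, in earlier blocks it changes neither $W(a)$ nor $W(b)$, and in later blocks it changes both by the same amount.

So between a birth at $b$ and the next death at $b$, some side step lowers $g(b)$. No side step serves two such pairs. Let $c_0,c_1\le h$ be the initial and final numbers of covered barriers. There are then at most $J+c_0$ deaths. Births exceed deaths by $c_1-c_0$, so there are at most $J+c_1$ births. The total number $B$ of births and deaths therefore satisfies $B\le2(J+h)$.

Remove the births, deaths and side steps. The remaining steps fall into at most $J+B+1\le3(J+h)$ intervals. Within an interval, the set of covered barriers is fixed, and so is $W$ at $x_m$ and at side nodes.

Consider an interval that contains a switch at $\alpha$. Just before or just after this switch, $\alpha$ is an exit of $i$, so some barrier is covered. Let $b$ be the first covered barrier, which is the same throughout the interval. Whenever $\alpha$ selects a side node $y$, it is the first node of the block of $b$, and $g(b)=W(y)-W(b)$. This number depends only on $y$. By items 1 and 2, $g(b)$ never falls during the interval, and it rises strictly at each switch at $\alpha$. Hence $\alpha$ switches to each side node at most once, and away from it at most once.

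Every switch at $\alpha$ is to or from one of its $\Delta(\alpha)$ side children. So the interval contains at most $2\Delta(\alpha)$ such switches. Altogether,

$$M(\alpha)\le B+6\Delta(\alpha)(J+h)\le8\Delta(\alpha)(J+h).\qquad∎$$

## 4 The Number of Deviations

We need a few properties of $F$. It is increasing and convex on $[0,\infty)$, with $F(0)=1$ and $F'(x)=F(x/2)$. For integers $r\ge0$ and $d\ge0$ we have $rd-d(d-1)/2\le r(r+1)/2$. Therefore

$$F(x2^r)\le e^x\,2^{r(r+1)/2}\qquad(x\ge0).\tag{2}$$

The term $d=r$ of the series shows that $F(r2^r)\ge2^{r(r+1)/2}$. If $r2^r\le x<(r+1)2^{r+1}$, it follows that $\log_2F(x)=r^2/2+O(r)$, while $r=\log_2(x/\log_2x)+O(1)$. So for every fixed $c>0$,

$$\log_2F(cn)=\tfrac12\Big(\log_2\frac n{\log_2n}\Big)^2+O(\log n).\tag{3}$$

**Theorem 1** *Let every player be weakly admissible in a learning sequence. Then, in every realization,*

*(a) $M<2^n$;*

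*(b) $M<F(17n)$, if every player observes at most plays.*

*The same bounds apply to the number of changes in any one player's conjectures, so the sequence becomes stationary. If every player observes plays and takes a best response infinitely often, then with probability 1 the limit is an SCE, and hence has an NE outcome. If, further, every player observes strategies, the limit of the true profiles is an NE.*

**Proof.** By Lemma 1(a), it suffices to bound $K(\alpha^*)$. We use induction on subgames. At a position $\alpha$, write $t,t',\Delta$ for $t(\alpha),t'(\alpha),\Delta(\alpha)$, and let $K'$ be the sum of $K$ over the children of $\alpha$.

(a) We show that $K(\alpha)+2\le2^{t(\alpha)+1}$. This holds at terminal nodes. At a position, the induction hypothesis gives

$$K'\le2\sum_y(2^{t(y)}-1)\le2^{t'+1}-2,$$

which settles chance positions. If $\alpha\in P^i$, the steps of $i$ strictly below $\alpha$ divide time into at most $K'+1$ intervals. In each, his payoffs at the children are constant, so he switches at $\alpha$ at most $\Delta$ times. Thus

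$$K(\alpha)+2\le K'+3+\Delta(K'+1)\le(\Delta+1)(K'+2)\le2^{t+1}.$$

(b) Put $f(x)=F(17x)-1$. This function is convex with $f(0)=0$, and hence superadditive. Since $f(x/2)\ge8x$,

$$f'(x)=17+17f(x/2)\ge9+8x+16f(x/2).\tag{4}$$

We show that $K(\alpha)\le f(t(\alpha))$. This holds at terminal nodes. At a position, the induction hypothesis gives $K'\le f(t')$, which again settles chance positions.

If $\alpha\in P^i$, form the spine by always passing to a child with the largest value of $t(\cdot)$. Every side node $y$ then has $t(y)\le t'/2$, and the numbers $t(y)$ sum to at most $t'$. By the induction hypothesis and convexity,

$$J\le\sum_{y\text{ side node}}f(t(y))\le2f(t'/2).$$

Also $h\le t'+1$. Lemma 2, (4) and convexity now give

$$K(\alpha)\le f(t')+1+8\Delta\big(2f(t'/2)+t'+1\big)\le f(t')+\Delta f'(t')\le f(t).$$

The limit is identified as in DH. Best responses at infinitely many iterations give (i). With probability 1, every combination of chance moves recurs infinitely often among the iterations at which a given player is bound to observe the play. So he sees every play of the limit outcome after the state has become stationary, which gives (ii). If he observes strategies, all his limit conjectures are correct. ∎

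The bound in (b) is sharp up to the constant that multiplies $n$. By (3), it is sharp up to a polynomial factor.

**Theorem 2** *For every $n\ge2$ there is a two-person zero-sum game with at most $n$ terminal nodes, whose chance moves are fair coin tosses, and a learning sequence with the following properties. Both players are admissible, observe exactly plays, and eventually always best respond. With probability 1, the outcome changes at least $F(n/16)-1$ times. Such a sequence also exists after any sufficiently small perturbation of the payoffs.*

We first set conjectures aside. In a two-person zero-sum game, an *improvement path* is a finite sequence of profiles in which, at each step, one player alters some of his moves so that

- every altered position lies on the new outcome, and
- his payoff rises strictly in every subgame that contains an altered position.

Payoffs below are those of player 1.

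**Lemma 3** *(a) Let $H$ have $n$ terminal nodes and an improvement path of $L$ steps. There is a game with $2n$ terminal nodes, consisting of a fair coin toss followed by two games of the same shape as $H$, that has an improvement path of $2L$ steps. Player 1 makes $L$ of them, and each of these takes the payoff from $0$ to a positive number.*

*(b) Let $G$ have an improvement path in which player 1 makes $L\ge1$ steps, each taking the payoff from $0$ to a positive number. For any $k\ge1$, adding one position of player 1 and $k$ terminal nodes yields a game with an improvement path that is longer by $kL$ steps.*

**Proof.** (a) Let $v_0,\dots,v_L$ be the payoffs along the path. Obtain $\bar H$ from $H$ by exchanging the players' positions and negating the payoffs. The same profiles form an improvement path in $\bar H$, with the movers exchanged. Let the coin choose between $H$ and $\bar H$.

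Write $(r,r')$ for the profile that is at stage $r$ in $H$ and at stage $r'$ in $\bar H$. Its payoff is $(v_r-v_{r'})/2$. Passing from $(r,r)$ to $(r+1,r+1)$ takes one step in each half, and these two steps belong to different players. Let player 1 go first. The payoff rises from $0$ to $|v_{r+1}-v_r|/2$ and then returns to $0$. Both halves are always reached, so the two requirements on steps are inherited.

(b) Let $\delta$ be the least of the positive numbers in question. Give player 1 a new root. Its children are the root of $G$, which is selected initially, and terminal nodes $z_1,\dots,z_k$ whose payoffs increase strictly within $(0,\delta)$.

Keep the steps of player 2. Replace each step of player 1 by $k+1$ steps. In the first $k$, he changes his move at the root to $z_1,z_2,\dots,z_k$ in turn. In the last, he returns to $G$ and at the same time makes his original step there. Each of these steps raises the payoff of the whole game. Positions in $G$ are altered only when $G$ is selected in the new profile, and they are altered as before. So both requirements hold. ∎

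**Proof of Theorem 2.** Start with one position of player 1 and two terminal nodes with different payoffs. This game has an improvement path of one step. For $j=1,\dots,d$, apply Lemma 3(a) and then Lemma 3(b) with $k=2^j$. The resulting game has $2^d(d+2)$ terminal nodes and an improvement path of

$$L_d=\prod_{j=1}^d(2^j+2)$$

steps. Take the largest $d$ with $2^d(d+2)\le n$. If $d=0$, then $n\le5$ and $F(n/16)\le e^{5/16}<L_0+1$. If $d\ge1$, then $n/16<\frac{d+3}4\,2^{d-1}$, and (2) gives

$$F(n/16)\le e^{(d+3)/4}\,2^{d(d-1)/2}\le2\cdot2^{d(d+1)/2}\le L_d.$$

Any improvement path can be realized by a learning sequence. Start at its first profile with correct conjectures, and let both players observe exactly plays. After each step, let both keep their strategies until every play of the new outcome has occurred. This happens with probability 1. The altered positions lie on that outcome, so all conjectures are then correct again, and the next step is admissible. After the last step, let both players take minimal best responses forever.

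Every step changes the payoff, and hence the outcome. Finally, the requirements on the path involve the payoffs only through finitely many strict inequalities, so they survive perturbation. ∎

The following examples show that neither hypothesis of Theorem 1(b) can be dropped. In both, there are no chance moves and each player has a single position. Unspecified payoffs are arbitrary.

**Example 1** Let everyone see all moves at every iteration, and let one player deviate at a time. Conjectures are then correct at each deviation, and any succession of switches is admissible. We shall mark some terminal nodes. A *visit* is a maximal stretch of time during which the play ends at marked nodes. Our sequences begin and end at unmarked nodes.

Start with one position and three terminal nodes, through which the owner passes in increasing order of payoff. Mark the middle one, so that there is one visit.

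Given such a game $G$, add a position $x$ that chooses between $G$ and a terminal node $e$. Above it, add a position $x'$ that chooses between $x$ and a terminal node $e'$. The owner of $x$ gets 0 at the marked nodes of $G$, 1 at $e$, and 2 at the unmarked nodes of $G$. The owner of $x'$ gets 0 at $e$, 1 at $e'$, and 2 in $G$. Both initially move toward $G$.

Whenever a visit begins in $G$, let $x$ switch to $e$, and then let $x'$ switch to $e'$. The switches in $G$ continue off the play until the visit ends. Then $x$ switches back, and so does $x'$. Meanwhile the play ends successively at a marked node, at $e$, at $e'$, and at an unmarked node. Marking $e'$ as well therefore doubles the number of visits.

After $k$ repetitions, $n=2k+3$ and there are $2^k$ visits. The outcome changes at least $2^{(n-1)/2}$ times, so the exponential order in Theorem 1(a) is correct.

**Example 2** Now let players observe exactly plays and always best respond, but without any rationality constraint. Give them common initial conjectures. At all times their conjectures are then given by one profile, the *record*, into which each play is written. A player whose position is off the play of the record is indifferent among his moves. Thus the next play follows the record up to the first position whose owner prefers another move, takes his best move, and may continue in any way we like.

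Let $G_0$ be a position $g_0$ with terminal children $q_0,r_0$. For $k\ge1$, the root $x_k$ of $G_k$ chooses between $G_{k-1}$ and a position $g_k$ with terminal children $p_k,q_k,r_k$. The owner of each $g_k$ strictly prefers $r_k$ to his other moves. The owner of $x_k$ has these payoffs:

| $r_{k-1}$ | $p_k$ | $q_{k-1}$ | $q_k,\ r_k$ | rest of $G_{k-1}$ |
|---|---|---|---|---|
| 1 | 2 | 3 | 4 | 5 |

All comparisons used below are strict, so the payoffs can be perturbed to remove ties.

Call the record *ready* if every $g_j$ selects $q_j$ or $r_j$. Define lists of terminal nodes by $R_0=(q_0,r_0)$ and

$$R_k=(R_{k-1}\text{ without its last entry},\ p_k,\ R_{k-1},\ q_k,\ r_k).$$

We claim that, from a ready record whose play ends at $q_0$, the play of the record can run through $R_k$, and the record is ready at each of the last two entries.

This is clear for $k=0$. For $k\ge1$, the recorded move at $g_k$ is initially worth 4 to the owner of $x_k$. So he stays in $G_{k-1}$ while the process there runs up to $q_{k-1}$. He then moves to $g_k$, and we let that play end at $p_k$. As $2<3$, he returns to $G_{k-1}$, whose record is ready, and we let that play end at $q_0$. His alternative is now worth 2, so he stays through all of $R_{k-1}$. After $r_{k-1}$ he moves to $g_k$, and we let that play end at $q_k$. Finally the owner of $g_k$ changes to $r_k$. This proves the claim.

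The list $R_k$ has $2^{k+2}-2$ entries, consecutive entries differ, and $n=3k+2$. So the convergence in Theorem 2 of DH can take exponentially many iterations.

## 5 Convergence in Polynomial Time

The games of Theorem 2 have about $\log_2n$ chance moves on their longest plays. We now show that each layer of chance costs one factor of $n$.

**Theorem 3** *Let every player be weakly admissible and observe at most plays. If no play contains more than $\kappa$ chance positions, then*

$$M\le3n^2(12n)^\kappa.$$

*Conversely, for $n\ge5\cdot2^\kappa$, there is a two-person zero-sum game of this kind with at most $n$ terminal nodes in which admissible players who observe exactly plays can change the outcome, with probability 1, at least $\lfloor n/(5\cdot2^\kappa)\rfloor^{\kappa+2}$ times.*

**Proof.** We prove the upper bound for $K(\alpha^*)$ by induction on $\kappa$. The argument applies equally to any subgame.

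Let $T$ be the set of players' positions that are not preceded by a chance position. An *end* is a terminal node or chance position that is not preceded by a chance position. Let $Q$ be the sum of $K(z)$ over all ends $z$. If $\kappa=0$, then $Q=0$. Otherwise the induction hypothesis, applied to the children of the chance ends, gives $Q\le3n^2(12n)^{\kappa-1}$.

Fix $\alpha\in T\cap P^i$, and let $Z_\alpha$ be the set of ends in $\Gamma(\alpha)$. Choose a child of $\alpha$ whose subgame has the most ends. Let $H_\alpha$ be the set of those ends, and put $Y_\alpha=Z_\alpha\setminus H_\alpha$. Follow the steps of $i$, writing $w(z)$ for his current payoff in $\Gamma(z)$. For $z\in Z_\alpha$ put

$$\varphi(z)=\#\{z'\in Y_\alpha:w(z')<w(z)\}+\#\{z'\in Y_\alpha:w(z')\le w(z)\}.$$

Call $y$ *rejected* if it is an unselected child of a position of $i$ in $T\cap\Gamma(\alpha)$. Let $z(y)$ be the end to which the current profile leads from $y$. Distinct rejected nodes lead to distinct ends. Adapting the potential of Le Roux and Pauly, set

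$$\Phi=\sum_{y\text{ rejected}}\varphi(z(y)),\qquad\text{so that}\quad0\le\Phi\le2|Y_\alpha||Z_\alpha|.$$

By Lemma 1(b), a correction in $T$ does not occur in the subgame of a rejected node. It therefore leaves $\Phi$ unchanged.

Consider a switch at $\beta\in T\cap\Gamma(\alpha)$ from $y$ to $y'$. It replaces the term $\varphi(z(y'))$ by $\varphi(z(y))$, which is no larger. At most one other rejected node has its end changed, and then from $z(y)$ to $z(y')$. So $\Phi$ does not rise. If $\beta=\alpha$, there is no such other node, and one of $z(y),z(y')$ lies in $Y_\alpha$. In that case $\Phi$ falls by at least 1.

A step within $\Gamma(z)$ changes $w$ at no end other than $z$. If $z\in H_\alpha$, it raises $\Phi$ by at most $2|Y_\alpha|$. If $z\in Y_\alpha$, it changes $\varphi(z)$ by at most $2|Y_\alpha|$ and every other $\varphi(z')$ by at most 2, so it raises $\Phi$ by at most $4|Z_\alpha|$. Therefore

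$$M(\alpha)\le2|Y_\alpha||Z_\alpha|+2|Y_\alpha|\sum_{z\in H_\alpha}K(z)+4|Z_\alpha|\sum_{z\in Y_\alpha}K(z).$$

Now sum over $\alpha\in T$, using three observations.

- The product $|Y_\alpha||Z_\alpha|$ is at most $|Z_\alpha|^2-\sum_y|Z_y|^2$, where $y$ runs over the children of $\alpha$ and $Z_y$ is the set of ends in $\Gamma(y)$. These differences telescope to at most $n^2$.
- For a fixed end $z$, the sets $Y_\alpha$ with $z\in H_\alpha$ are disjoint. Their sizes sum to at most $n$.
- The sets $Z_\alpha$ with $z\in Y_\alpha$ are nested, and each is at least twice as large as the next. Their sizes sum to at most $2n$.

Hence $\sum_{\alpha\in T}M(\alpha)\le2n^2+10nQ$, and so

$$K(\alpha^*)\le3n^2+11nQ\le3n^2(12n)^\kappa.$$

For the converse, take a chain of $2k$ positions, numbered from the bottom. Each can stop or continue downward. Odd positions belong to player 1, and stopping there pays 1. Even positions belong to player 2, and stopping there pays 0, as does continuing at the bottom. Let all positions continue initially, and let them change to stopping in numerical order. This is an improvement path in which player 1 makes $k$ steps from 0 to 1.

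Lemma 3(b) turns it into a path of at least $k^2$ steps in a game with $3k+1$ terminal nodes. Apply both parts of Lemma 3 a further $\kappa$ times, with the same $k$. We get at least $k^{\kappa+2}$ steps and $2^\kappa(4k+1)-k\le5\cdot2^\kappa k$ terminal nodes. Take $k=\lfloor n/(5\cdot2^\kappa)\rfloor$, and realize the path as in the proof of Theorem 2. ∎

Our lower bounds in Theorems 2 and 3 use players who settle for small improvements. Call $i$ *optimizing* if, whenever he changes his move at $\alpha$, his new strategy is optimal in $\Gamma(\alpha)$ against his updated conjectures and his old strategy is not. Such a player is weakly admissible. As we saw in Section 3, a player who takes minimal best responses is optimizing.

**Theorem 4** *If every player is optimizing and observes at most plays, then $M\le3n^2$.*

**Proof.** We show by induction that $K(\alpha)\le3t(\alpha)^2$. This is immediate at terminal nodes and chance positions.

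Let $\alpha\in P^i$. Between two successive changes at $\alpha$, player $i$ selects a fixed child $y$. He must make a correction in $\Gamma(y)$ during this interval. For otherwise his conjectures in $\Gamma(\alpha)$ would stay fixed, since the other children are off the play. His strategy would then remain optimal in $\Gamma(\alpha)$, and the second change could not occur.

Let $y^*$ be a child with the largest $t(y)$. Of any two consecutive intervals, at least one has $y\ne y^*$. Thus $M(\alpha)\le2+2\sum_{y\ne y^*}K(y)$. Since $3t(y)^2\le t(y)^2+2t(y)t(y^*)$, we obtain

$$K(\alpha)\le3+3\Big(t(y^*)^2+3\sum_{y\ne y^*}t(y)^2\Big)\le3+3t'(\alpha)^2\le3t(\alpha)^2.\qquad∎$$

So far we have counted changes rather than iterations, because our hypotheses let players wait as long as they please. If they do not wait, the counts also bound time. Let $p$ be the least product of chance probabilities along a play, so that $p=1$ when there are no chance moves.

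**Corollary 1** *Let every player be weakly admissible and observe exactly plays. Suppose that, whenever some player's strategy is not a best response to his updated conjectures, at least one player changes his strategy. Let $C$ be a constant bound on $M$, such as those of Theorems 1, 3 and 4. Then the first iteration $\tau$ at which the state is an SCE satisfies*

$$\mathbb E[\tau]\le1+C+\frac{C+n}{p}.$$

*From $\tau$ onward, every state is an SCE with the same outcome. In particular, $\mathbb E[\tau]=O(n^2/p)$ if all players take minimal best responses at every iteration.*

**Proof.** At an SCE, the play confirms all conjectures, and each player's strategy is optimal in every subgame rooted on the outcome. By weak admissibility no move on the outcome changes. So the next state is an SCE with the same outcome.

Before $\tau$, either (ii) fails, or (ii) holds and (i) fails. In the second case the conjectures are not updated and someone changes his strategy, which can happen at most $C$ times. In the first case, some conjecture is corrected with conditional probability at least $p$. All players see the same plays, so corrections at a position $\beta$ occur in at most $M(\beta)+1$ iterations. Hence at most $C+n$ iterations involve a correction, and the expected number of iterations of the first kind is at most $(C+n)/p$. ∎

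**Remark 1 (What Is Left Open)** We do not claim that the quadratic bound of Theorem 4 is tight. When strategies are observed, Theorem 1(a) and Example 1 place the base of the exponential between $\sqrt2$ and $2$, but do not determine it. ∎
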